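# Provable Optimality Gaps in Large Random Cross-Docks: A Phase Transition in Trailer Scheduling with Workforce Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for cross-dock trailer scheduling have been observed to finish quickly when arrivals are spread out and to leave gaps above 70% when trailers arrive together. We prove such a transition, without complexity assumptions, for random terminals with $n\to\infty$ trailers. The model has finitely many trailer types, a fixed horizon, doors and workers proportional to $n$, and a sufficiently large constant number of trailers per loading door. Three finite-dimensional programs, with values $V_1\le V_2\le V_\infty$, describe the delay per loading door to any fixed accuracy. The optimum is $V_\infty$, and a linear-time algorithm attains it. Linear programming proves $V_1$. Branch-and-bound needs exponentially many nodes to prove more, on every partial time-expanded network, even with arbitrary disjunctions on the scheduling variables and all cuts from the capacity or deadline constraints taken separately. A polynomial-time semidefinite test proves $V_2$. Sum-of-squares relaxations of small linear degree, combined with subexponential single-variable branching, prove no more. Below an explicit load threshold, the first linear program of dynamic discretization discovery is exact. Above it, under a nondegeneracy condition and a condition on the mix of shipments, the three values are distinct.

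*Key words:* cross-docking, trailer scheduling, dynamic discretization discovery, branch-and-bound, sum-of-squares, phase transition

## 1. Introduction

Less-than-truckload carriers consolidate freight at cross-docks, where workers move shipments from inbound to outbound trailers. An outbound trailer cannot leave until every inbound trailer carrying its freight has been unloaded. One late inbound trailer can therefore delay many departures.

Ojha and Erera (2023) model this operation as the cross-dock trailer scheduling problem with workforce constraints (XDTS-W) and solve it by dynamic discretization discovery (DDD). Their experiments, in which shipments have random destinations, show two very different regimes. With the widest arrival windows, DDD solves every instance. When all trailers arrive together, neither DDD nor the complete time-indexed model solves any instance in an hour, and average gaps range from 71% to 100%. They suggest better time points, learned refinement rules and warm starts as next steps.

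This paper asks why the two regimes exist and how much of the gap can be removed. We study large random terminals with finitely many types of trailers and doors. When such a terminal is congested, some trailers must be late, and their destinations cover most of the loading doors. A relaxation can behave as if the late trailers shared their destinations, and refining time does not correct this error.

Our contributions are listed below. They hold with high probability when the number of trailers per loading door is a sufficiently large constant. Values are per loading door, up to any fixed error.

1. We determine the optimum $V_\infty$ and construct a schedule of that cost in linear time.
2. We determine the bound $V_1$ provable by LP-based branch-and-bound of subexponential size. The result allows every partial network, arbitrary disjunctions on the binary variables, and two complete families of cuts specified in Section 4.3.
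3. We give a polynomial-time test that proves a bound $V_2$. Sum-of-squares relaxations of small linear degree cannot improve it, even with subexponential single-variable branching.
4. We show that one linear program, the *load*, separates the regimes. Below load one, the first relaxation is exact. Above load one, $V_1<V_2<V_\infty$ under the two conditions of Section 5. If deadlines are measured from the end of the arrival window, this gives a threshold in the window length.

Section 2 reviews earlier work and Section 3 defines the model. Sections 4 and 5 state the results. Section 6 gives an example in which the semidefinite test reduces the limiting gap from about 60% to at most 5.2%. Section 7 concludes, and the Appendix contains the proofs.

## 2. Literature Review

**Trailer Scheduling and DDD.** Tadumadze et al. (2019) integrate trailer and workforce scheduling. DDD is due to Boland et al. (2017). Later work reduces network size through arc-dependent time points (Van Dyk and Koenemann 2023) and optimized refinement (Helber, Bachtler, and Wüllner 2026). Bauke, Mertens, and Engel (2003) study a different scheduling phase transition, driven by the numerical precision of processing times. We know of no earlier analysis of the transition observed by Ojha and Erera.

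**Lower Bounds for Branch-and-Bound.** Chvátal (1980) treats random knapsack problems under variable branching. For general disjunctions, Dey, Dubey, and Molinaro (2023) give exponential bounds for formulations with exponentially many constraints. Gläser and Pfetsch (2024) give subexponential bounds for compact formulations. Closest to our Theorem 2 is the bound of Dey and Shah (2022) for constructed lot-sizing instances, which averages solutions that share a leaf. We combine such averaging with an entropy inequality familiar from Raz (1998) and the extension of Lovász (1983).

**Random Constraint Satisfaction.** Choosing late trailers with few destinations is a minimum-union problem. Feige (2002) and Chlamtáč, Dinitz, and Makarychev (2017) relate problems of this kind to average-case hardness. Allen, O'Donnell, and Witmer (2015) refute random constraints by certifying limited independence, and our test follows that principle.

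Barak, Chan, and Kothari (2015) and Kothari et al. (2017) derive sum-of-squares lower bounds from pairwise independence. Our Lemma 3 is a version of the latter theorem. We include a short proof because we need nonuniform marginals and conditioning. Kothari, O'Donnell, and Schramm (2019) enforce global constraints through local ones, as we do for doors and workers.

## 3. Random Cross-dock Trailer Scheduling with Workforce Constraints

### 3.1. Problem Description

There are $n$ inbound trailers, unloading doors $U$, loading doors $L$, and $Q$ workers. Times are integers in $[0,T]$, with $T\ge3$. Trailer $i$ arrives at $r_i$ and carries shipments for the doors $D_i\subseteq L$. Unloading it at door $u$ with a team of $m\in M$ workers takes $\rho_u^{im}\ge1$ uninterrupted time units and must end by $T$.

Let $C_i$ be its completion time. Loading door $\ell$ has deadline $d_\ell$ and violation $\max\{0,\max_{i:\ell\in D_i}C_i-d_\ell\}$. The least total violation is denoted by OPT.

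### 3.2. Time-Indexed Formulations

Let the binary variable $x_{ut}^{im}$, for $r_i\le t\le T-\rho_u^{im}$, select a door, team and start time. The complete model minimizes $\sum_\ell z_\ell$ subject to

$$\sum_{u,m,t}x_{ut}^{im}=1\qquad\forall i,\tag{1a}$$

$$z\ge0,\qquad\sum_{u,m,t}(t+\rho_u^{im})x_{ut}^{im}\le d_\ell+z_\ell\qquad\forall i,\ \ell\in D_i,\tag{1b}$$

$$\sum_{i,m}\ \sum_{t:\,t\le\tau<t+\rho_u^{im}}x_{ut}^{im}\le1\qquad\forall u,\tau,\tag{1c}$$

$$\sum_{i,u,m}\ \sum_{t:\,t\le\tau<t+\rho_u^{im}}m\,x_{ut}^{im}\le Q\qquad\forall\tau.\tag{1d}$$

DDD uses a set $\mathcal T$ of time points, common to all doors and containing all arrival times. It restricts starts to $\mathcal T$ and rounds completions down to $\mathcal T$ in (1c) and (1d). A *time-indexed model* is any such model, including the complete one.

We use the following fact from Ojha and Erera (2023, proof of Theorem 2). Rounding all starts down to $\mathcal T$ is a linear map on $x$, and it sends feasible solutions of (1) to feasible solutions of the partial model with the same $z$. The map also preserves (1a) and (1b) on their own, since starts only decrease and never precede arrivals.

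### 3.3. Random Instances

A *profile* consists of $T$, $M$, a worker density $q>0$, and three finite lists:

- **Unloading zones** $w$, with door densities $\gamma_w>0$.
- **Loading door classes** $a$, with deadlines $d_a$ and shares $\pi_a>0$ summing to one.
- **Trailer types** $\theta$, with probabilities $p_\theta>0$. A type specifies an arrival time $r_\theta$, processing times $\rho_\theta^{wm}$, and the classes $a_{\theta1},\dots,a_{\theta k_\theta}$ of its $k_\theta\ge2$ shipments.

Classes can represent locations, so processing times may depend on travel distances between zones. Write $k=\max_\theta k_\theta$.

Fix $\lambda>0$. The random instance has $\lceil\gamma_wn\rceil$ doors in zone $w$, $\lceil qn\rceil$ workers, and a set $L_a$ of $\lceil\pi_an/\lambda\rceil$ loading doors in class $a$. Each trailer independently draws a type. Each shipment then independently draws a uniform destination in its class.

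The profile and $\lambda$ stay fixed as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

## 4. Solution Methodology and Its Limits

### 4.1. Three Fluid Programs

An *option* for type $\theta$ is a triple $o=(w,m,t)$ with $t\ge r_\theta$ and completion time $t+\rho_\theta^{wm}\le T$. Consider a distribution on pairs $(\theta,o)$. Its *load* is the least $s$ such that, at every time, its expected use of doors in each zone $w$ is at most $s\gamma_w$ and its expected use of workers is at most $sq$.

A *plan* gives each class a distribution $\nu_a$ of closing times on $\{d_a,\dots,T\}$. It also gives a distribution $P$ on triples $(\theta,y,o)$, where $y=(y_1,\dots,y_{k_\theta})$ lists the closing times of a trailer's destinations. We require three properties.

**Property 1** *The type has law $p$. Given $\theta$, each $y_j$ has law $\nu_{a_{\theta j}}$.*

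**Property 2** *Option $o$ always completes by $\min_jy_j$.*

**Property 3** *The load is at most one.*

The cost of a plan is $\sum_a\pi_a\sum_t\nu_a(t)(t-d_a)$. We define:

- $V_1$, the least cost of a plan;
- $V_2$, the least cost when the $y_j$ are pairwise independent given $\theta$;
- $V_\infty$, the least cost when they are mutually independent given $\theta$.

Let $e_a$ be the maximum of $d_a$ and of $r_\theta+\min_{w,m}\rho_\theta^{wm}$ over the types containing class $a$. No plan closes class $a$ before $e_a$. With $V_0=\sum_a\pi_a(e_a-d_a)$, we thus have $V_0\le V_1\le V_2\le V_\infty$.

For an integer vector $c$ with $e_a\le c_a\le T$, let $\Lambda(c)$ be the least load with which trailers of law $p$ can all meet the closing times $c_a$. This is a linear program. The *load of the profile* is $\Lambda=\Lambda(e)$.

We assume throughout that the horizon is ample: every type has an option, and $\Lambda(T,\dots,T)<1$. The three minima then exist by compactness.

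### 4.2. Constructing Near-Optimal Schedules

Suppose each trailer in a collection has a label $(\theta,y)$, where $\theta$ is its type. Call the collection *$(b,\xi)$-balanced* if every label occurs within $\xi b$ of $bP(\theta,y)$ times. A trailer *misses* if it completes after $\min_jy_j$.

**Lemma 1** *Fix a plan and $\eta\in(0,1)$. For sufficiently small $\xi$ and large $b$, every $(b,\xi)$-balanced collection can be scheduled with $\lfloor\gamma_wb\rfloor$ doors in each zone $w$ and $\lfloor qb\rfloor$ workers, so that at most $\eta b$ trailers miss.*

*Proof* See Appendix 8.1.

**Theorem 1** *For every $\varepsilon>0$ and sufficiently large $\lambda$, w.h.p. $\mathrm{OPT}\ge(V_\infty-\varepsilon)|L|$, and a linear-time algorithm finds a schedule of cost at most $(V_\infty+\varepsilon)|L|$.*

*Proof* See Appendix 8.2.

### 4.3. Bounds from Linear Programming

An *LP tree* is a branch-and-bound tree for a time-indexed model. It may branch on any disjunction of linear constraints in $x$ that retains all integer points. Each node may add any number of cuts of two kinds:

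- **Capacity cuts:** inequalities in $x$ valid for all feasible integer solutions at that node.
- **Deadline cuts:** inequalities in $(x,z)$ valid for all solutions of (1a) and (1b) with binary $x$.

The tree proves the smallest relaxation value at its leaves, where infeasible leaves have value $+\infty$.

**Theorem 2** *Let $\varepsilon>0$.*

*(a) For every $\lambda$ there is $\delta>0$ such that, w.h.p., no LP tree with at most $e^{\delta n}$ leaves, for any time-indexed model, proves more than $(V_1+\varepsilon)|L|$.*

*(b) For sufficiently large $\lambda$, w.h.p. the linear relaxation of (1) with all deadline cuts has value at least $(V_1-\varepsilon)|L|$.*

*Proof* See Appendix 8.3.

Part (a) holds for all partial networks simultaneously. It therefore applies however DDD chooses its time points.

### 4.4. Bounds from Semidefinite Programming

Semidefinite programming can verify that pairs of destinations are evenly spread. Once this is verified, every schedule must resemble a pairwise independent plan.

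**Theorem 3** *For every profile and $\varepsilon>0$, there is a polynomial-time test that accepts only instances with $\mathrm{OPT}\ge(V_2-\varepsilon)|L|$. For sufficiently large $\lambda$, it accepts w.h.p.*

*Proof* See Appendix 8.4.

A *degree-$D$ pseudo-expectation* at a node is a linear functional $\widetilde E$ on polynomials in $(x,z)$ of degree at most $D$, with $\widetilde E[1]=1$. Within this degree, it satisfies the following for every polynomial $F$:

- $\widetilde E[Fh]=0$ whenever $h=0$ is an equation (1a), an equation $x^2-x=0$, or an equation $\prod_{t=0}^T(z_\ell-t)=0$.
- $\widetilde E[F^2g_1\cdots g_r]\ge0$ whenever $r\ge0$ and each $g_j\ge0$ is a model or branching constraint.

The node's bound is the infimum of $\widetilde E[\sum_\ell z_\ell]$. This dominates the Sherali–Adams and Lasserre bounds of the same degree. An *SOS tree* uses these bounds and branches on disjunctions $v\le c$ or $v\ge c+1$, where $c$ is an integer and $v$ is any one variable of $x$ or $z$.

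**Theorem 4** *For every $\varepsilon,\lambda>0$ there is $\delta>0$ such that, w.h.p., no SOS tree of degree at most $\delta n$ with at most $e^{\delta n}$ leaves, for any time-indexed model, proves more than $(V_2+\varepsilon)|L|$.*

*Proof* See Appendices 8.5 and 8.6.

## 5. The Load Threshold and the Arrival Window

A profile is *nondegenerate* if $\Lambda(c)\ne1$ for every vector $c$. This excludes finitely many common scalings of the door and worker densities.

A profile is *mixing* if, whenever class $a$ occurs in type $\theta$, there is a type that has the same arrival and processing times, contains $a$ at least three times, and contains no class absent from $\theta$. Either of the following suffices:

- Trailers have at least three shipments, whose classes are drawn independently from $\pi$, without regard to arrival and processing times.
- A trailer that serves a class sends at least three shipments to it. Processing times may then depend arbitrarily on the classes.

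**Theorem 5** *(a) If $\Lambda<1$, then $V_0=V_1=V_2=V_\infty$. For sufficiently large $\lambda$, w.h.p. the linear relaxation of every time-indexed model has value exactly OPT, and an optimal schedule can be found in linear time.*

*(b) If $\Lambda>1$ and the profile is nondegenerate and mixing, then $V_0<V_1<V_2<V_\infty$.*

*Proof* See Appendix 8.7.

To vary the arrival window, fix a cutoff time. Let each trailer arrive $\lfloor\alpha W\rfloor$ units before it, where $W$ is uniform on $[0,1)$ and independent of everything else. Keep the deadlines and the end of the horizon fixed relative to the cutoff, and start the clock early enough.

**Corollary 1** *Suppose the profile at $\alpha=0$ is mixing and has $\Lambda>1$. There is $\alpha^*\in(0,\infty)$ such that Theorem 5(a) applies to every $\alpha>\alpha^*$, and Theorem 5(b) applies to every nondegenerate $\alpha<\alpha^*$. For all but countably many common scalings of the densities, only finitely many $\alpha$ are degenerate.*

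*Proof* See Appendix 8.8.

## 6. An Example

Suppose all trailers arrive at time zero, carry $k$ shipments and need one worker for one time unit. There are about $\gamma n$ unloading doors and as many workers, a common deadline $d\ge1$, and $T>1/\gamma$. Then $\Lambda=1/(\gamma d)$.

The least possible fraction of unfinished trailers at time $t$ is $u_t=\max\{0,1-\gamma t\}$. A plan therefore needs $\Pr(\min_jy_j>t)\ge u_t$. If $\Pr(y_j>t)=f$, the largest value of this probability is $f$, and under independence it is $f^k$. Under pairwise independence it is at most $f/(f+k(1-f))$, by the second-moment inequality for $\#\{j:y_j\le t\}$. Hence

$$V_1=\sum_{t\ge d}u_t,\qquad V_2\ge\sum_{t\ge d}\frac{ku_t}{1+(k-1)u_t},\qquad V_\infty=\sum_{t\ge d}u_t^{1/k}.$$

As $\Lambda$ decreases to one, $V_1/V_\infty\to0$. The relative LP gap thus approaches 100% just above the threshold.

Now take $k=15$, $\gamma=1/4$ and $d=2$. For large $\lambda$ we obtain:

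| Quantity | Value per loading door | Gap |
|---|---|---|
| Optimum | $V_\infty\approx1.867$ | |
| LP trees of subexponential size | $V_1=0.75$ | about 60% |
| Semidefinite test | $V_2\ge1.77$ | at most 5.2% |

The LP obstruction already appears at $\lambda=3$, close to the density used by Ojha and Erera. Let KL and Ent denote binary relative entropy and entropy. If $u>f^k$ and $\lambda\,\mathrm{KL}(u\|f^k)>\mathrm{Ent}(f)$, a Chernoff bound and a union bound show that w.h.p. no $f|L|$ doors contain all destinations of $un-O(1)$ trailers.

This condition holds for $(u,f)=(1/2,0.91)$ and $(1/4,0.83)$, so $\mathrm{OPT}\ge1.74|L|$ w.h.p. By Theorem 2(a), subexponential LP trees leave a gap above 56%, although $T=5$ suffices as a horizon.

## 7. Conclusion and Future Directions

In the congested terminals of Theorem 5(b), near-optimal schedules are easy to construct, and the gap comes from the lower bound. No choice of time points removes it within the proof systems studied here. Information about pairs of destinations removes part of it, and we have determined how much.

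The results are asymptotic and give no node counts for a terminal with 180 trailers. Theorem 2 does not cover cuts that combine capacity and deadline constraints. Theorem 4 covers such reasoning up to its degree, but only with single-variable branching. Unrestricted branch-and-cut remains open, as do the exact limits for small $\lambda$. On the practical side, the example suggests trying bounds based on destination pairs within DDD.

## References

Allen SR, O'Donnell R, Witmer D, 2015 *How to refute a random CSP.* FOCS.

Alon N, Naor A, 2006 *Approximating the cut-norm via Grothendieck's inequality.* SIAM Journal on Computing 35(4):787–803.

Barak B, Chan SO, Kothari PK, 2015 *Sum of squares lower bounds from pairwise independence.* STOC.

Bauke H, Mertens S, Engel A, 2003 *Phase transition in multiprocessor scheduling.* Physical Review Letters 90:158701.

Ben-Sasson E, Wigderson A, 2001 *Short proofs are narrow—resolution made simple.* Journal of the ACM 48(2):149–169.

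Boland N, Hewitt M, Marshall L, Savelsbergh M, 2017 *The continuous-time service network design problem.* Operations Research 65(5):1303–1321.

Chlamtáč E, Dinitz M, Makarychev Y, 2017 *Minimizing the union: Tight approximations for small set bipartite vertex expansion.* SODA.

Chvátal V, 1980 *Hard knapsack problems.* Operations Research 28(6):1402–1411.

Dey SS, Dubey Y, Molinaro M, 2023 *Lower bounds on the size of general branch-and-bound trees.* Mathematical Programming 198.

Dey SS, Shah P, 2022 *Lower bound on size of branch-and-bound trees for solving lot-sizing problem.* Operations Research Letters 50(5).

Feige U, 2002 *Relations between average case complexity and approximation complexity.* STOC.

Gläser M, Pfetsch ME, 2024 *Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation.* SODA.

Helber A, Bachtler O, Wüllner T, 2026 *Optimal refinement in dynamic discretisation discovery for continuous-time service network design.* arXiv:2609.39269.

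Hrushovski E, 1993 *A new strongly minimal set.* Annals of Pure and Applied Logic 62(2):147–166.

Kothari PK, Mori R, O'Donnell R, Witmer D, 2017 *Sum of squares lower bounds for refuting any CSP.* STOC.

Kothari PK, O'Donnell R, Schramm T, 2019 *SOS lower bounds with hard constraints: Think global, act local.* ITCS.

Lovász L, 1983 *Submodular functions and convexity.* Mathematical Programming: The State of the Art, 235–257.

Ojha R, Erera A, 2023 *Cross-dock trailer scheduling with workforce constraints: A dynamic discretization discovery approach.* Optimization Online.

Raz R, 1998 *A parallel repetition theorem.* SIAM Journal on Computing 27(3):763–803.

Tadumadze G, Boysen N, Emde S, Weidinger F, 2019 *Integrated truck and workforce scheduling to accelerate the unloading of trucks.* European Journal of Operational Research 278(1):343–362.

Van Dyk M, Koenemann J, 2023 *Sparse dynamic discretization discovery via arc-dependent time discretizations.* arXiv:2305.19176.

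## 8. Appendix

W.h.p. there are $p_\theta n+O(n^{2/3})$ trailers of each type $\theta$. We use this throughout.

### 8.1. Proof of Lemma 1

Let $P^\circ$ attain $\Lambda(T,\dots,T)=1-s$, where $s>0$. Give option $o$ to $\lfloor(1-\eta/2)bP(\theta,y,o)\rfloor$ trailers labeled $(\theta,y)$. Enough such trailers exist when $\xi$ is small, and none of them misses.

There remain $\eta bp_\theta/2+O(\xi b+1)$ trailers of type $\theta$, hence at most $\eta b$ in total. Distribute them over options in the proportions $P^\circ(o\mid\theta)$, up to rounding. At any time, zone $w$ then holds at most

$$(1-s\eta/2)\gamma_wb+O(\xi b+1)\le\lfloor\gamma_wb\rfloor$$

trailers. The same calculation applies to workers. Within each zone, assign free doors in order of start time. □

### 8.2. Proof of Theorem 1

For a labeling $h:L\to\{0,\dots,T\}$, let $\nu_a^h$ be the empirical law of the labels in class $a$.

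**Lemma 2** *Let $\xi_\lambda=\sqrt{\ln(T+1)/\lambda}$. W.h.p., for all $h$, $\theta$ and $y$, the fraction of trailers with type $\theta$ and destination labels $y$ is within $\xi_\lambda$ of $p_\theta\prod_j\nu^h_{a_{\theta j}}(y_j)$.*

*Proof* For fixed $h,\theta,y$, the fraction is an average of $n$ independent indicators with the stated mean. Hoeffding's inequality bounds the failure probability by $2(T+1)^{-2n/\lambda}$. There are $O((T+1)^{n/\lambda})$ choices. □

*Approximate plans.* For $V_1$, $V_2$ and $V_\infty$, respectively, Property 1 and the independence requirement amount to

$$P(\theta,y_j=t)=p_\theta\,\nu_{a_{\theta j}}(t),\tag{E$_1$}$$

$$P(\theta,y_j=t,y_{j'}=t')=p_\theta\,\nu_{a_{\theta j}}(t)\,\nu_{a_{\theta j'}}(t')\quad(j\ne j'),\tag{E$_2$}$$

$$P(\theta,y)=p_\theta\prod_j\nu_{a_{\theta j}}(y_j).\tag{E$_\infty$}$$

For every $\varepsilon>0$ there is $\xi>0$, independent of $\lambda$, with the following property.

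**(C)** If $(\nu,P)$ has Property 2, has load at most $1+\xi$, and satisfies $(\mathrm E_s)$ within $\xi$, then its cost is at least $V_s-\varepsilon/2$.

Otherwise, a convergent sequence of counterexamples with $\xi\to0$ would contradict the definition of $V_s$.

*From assignments to plans.* Given a binary solution of (1a), label each loading door by its deadline plus its violation. Take $\nu=\nu^h$, and let $P$ be the empirical law of a trailer's type, destination labels and option. This *empirical pair* has Property 2. Its cost is within $O(1/n)$ of the violation per loading door. For a feasible schedule, its load is at most $1+O(1/n)$.

By Lemma 2, every empirical pair satisfies $(\mathrm E_\infty)$ within $\xi_\lambda$. For large $\lambda$, (C) gives the lower bound in Theorem 1.

For the upper bound, take a plan attaining $V_\infty$. Label the doors of class $a$ in the proportions $\nu_a$, without looking at the shipments. By the law of large numbers, the trailers are w.h.p. $(n,\xi)$-balanced for any fixed $\xi>0$. The construction in Lemma 1 takes linear time and costs at most $V_\infty|L|+kT\eta n+O(1)$. Choose $\eta$ small in terms of $\varepsilon$ and $\lambda$. □

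### 8.3. Proof of Theorem 2

(a) Fix the instance, the model, the tree and a plan attaining $V_1$. Independently for each trailer $i$, draw a vector $y^i$ from $P(\cdot\mid\theta_i)$. With probability at least $1/2$, these labels are balanced. Lemma 1 then gives a feasible schedule $x$ with at most $\eta n$ misses, whose rounded image belongs to some leaf.

Hence, for some leaf, the event $\mathcal E$ that the labels are balanced and the image belongs to that leaf has probability at least $e^{-\delta n}/2$.

The conditional law of $(y^i)_i$ given $\mathcal E$ has relative entropy at most $\delta n+\ln2$ with respect to the original law. Since that law is a product, the marginal relative entropies sum to at most this amount. By Pinsker's inequality and Cauchy–Schwarz, the marginal total variation distances sum to at most $\sqrt\delta\,n$ for large $n$.

Let $\beta_i$ be trailer $i$'s total variation distance plus its conditional probability of missing. Then $\sum_i\beta_i\le(\sqrt\delta+\eta)n$. If $i$ serves a door of class $a$, then

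$$\Pr(C_i>t\mid\mathcal E)\le\nu_a(\{t+1,\dots,T\})+\beta_i.\tag{2}$$

Put $\bar x=E[x\mid\mathcal E]$. We now write $\bar x$ as a different average. Order each trailer's choices $(u,m,t)$ by completion time, and use one common uniform random number to select a quantile of every trailer's distribution in $\bar x$. The resulting binary vector $x'$ has mean $\bar x$. Together with its violations $z'$, it satisfies (1a) and (1b). The events $\{C'_i>t\}$ are nested, so

$$\bar z_\ell:=E[z'_\ell]=\sum_{t=d_\ell}^{T-1}\ \max_{i:\ell\in D_i}\Pr(C_i>t\mid\mathcal E),$$

where an empty maximum is zero.

Consider the image of $(\bar x,\bar z)$ under the linear rounding map. By the first average, it satisfies the capacity constraints, the leaf's branching constraints and its capacity cuts. By the second, it satisfies (1a), (1b) and all deadline cuts. It is therefore feasible for the leaf's relaxation. By (2), its value is at most

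$$V_1|L|+kT(\sqrt\delta+\eta)n+O(1).$$

Choose $\eta$ and $\delta$ small.

(b) A point satisfying all deadline cuts is an average of binary solutions of (1a) with their violations, plus a nonnegative vector in $z$. By Lemma 2, the empirical pair of each such solution satisfies $(\mathrm E_1)$ within $O(\xi_\lambda)$. These equations are linear in $(\nu,P)$, so the averaged pair does too. It has Property 2, and (1c) and (1d) bound its load by $1+O(1/n)$. Apply (C). □

### 8.4. Proof of Theorem 3

For each type $\theta$ and positions $j<j'$, with classes $a$ and $a'$, define a matrix on $L_a\times L_{a'}$ by

$$A_{\ell\ell'}=\frac{\#\{\text{type-}\theta\text{ trailers whose shipments }j,j'\text{ go to }\ell,\ell'\}}{n}-\frac{p_\theta}{|L_a||L_{a'}|}.$$

Its cut norm is $\|A\|_\square=\max_{S,S'}|\sum_{\ell\in S,\ell'\in S'}A_{\ell\ell'}|$. Alon and Naor (2006) show that semidefinite programming computes, in polynomial time, a number between $\|A\|_\square$ and an absolute constant times $\|A\|_\square$. Irrational $p_\theta$ can be replaced by sufficiently close fixed rationals.

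Take $\xi$ from (C). Accept if $n$ is large enough and all the computed numbers are at most $\xi/2$. On acceptance, the empirical pair of every feasible schedule satisfies $(\mathrm E_2)$ within $\xi$: take $S$ and $S'$ to be level sets of its labeling. Thus (C) proves the bound.

Finally, apply Lemma 2 with four labels that encode membership in $S$ and $S'$. W.h.p. every cut norm is $O(\xi_\lambda)$, so the test accepts for large $\lambda$. □

### 8.5. A Pseudo-Expectation from Pairwise Independence

Give each $\ell\in L$ a finite distribution $\nu_\ell$ on the integers and a variable $Y_\ell$ ranging over its support. A function has *degree* at most $D$ if it is a sum of functions that each depend on at most $D$ variables.

The following is a version of the theorem of Kothari et al. (2017). The proof uses their orthogonalization idea, with a closure operator of the kind used by Hrushovski (1993).

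**Lemma 3** *Suppose each block $B$ in a finite family has a set $N(B)\subseteq L$, with $2\le|N(B)|\le K$, and a pairwise independent law $\mu_B$ on those variables with marginals $\nu_\ell$. Let $R\ge50K$, and suppose every set $H$ of at most $R$ blocks satisfies*

$$\Big|\bigcup_{B\in H}N(B)\Big|\ge\sum_{B\in H}|N(B)|-\tfrac76|H|.\tag{3}$$

*Put $D^*=R/(50K)$. There is a linear functional $\widetilde E$ on functions of degree at most $R/6$, with $\widetilde E[1]=1$, such that:*

*(i) $\widetilde E[F^2]\ge0$ whenever $F$ has degree at most $D^*$.*

*(ii) $\widetilde E[\mathbf 1\{Y_{N(B)}\notin\operatorname{supp}\mu_B\}]=0$ for every block $B$.*

*(iii) If $G$ depends on $s\le D^*$ variables, then $\widetilde E[GY_\ell]=\widetilde E[G]\,E_{\nu_\ell}[Y_\ell]$ for all but $4Ks$ indices $\ell$.*

*Proof* Here $E$ denotes expectation under $\prod_\ell\nu_\ell$. A function is *pure on $S$* if it depends only on the variables in $S$ and averages to zero over each of them. Every function is uniquely a sum of pure functions, one for each set. By pairwise independence, the density of $\mu_B$ is

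$$m_B=1+\sum_{S\subseteq N(B),\ |S|\ge3}m_{B,S},$$

with $m_{B,S}$ pure on $S$.

*Step 1: closures.* A *patch* $X$ consists of a set $H_X$ of blocks and a set $L_X$ of variables containing all their neighborhoods. Define

$$\omega(X)=|L_X|-\sum_{B\in H_X}\big(|N(B)|-\tfrac32\big).$$

Then $\omega(X\cup Z)+\omega(X\cap Z)=\omega(X)+\omega(Z)$. By (3), $\omega(X)\ge|H_X|/3$ when $|H_X|\le R$.

Call $X$ *closed* if $|H_X|\le R/2$ and every strictly larger patch with at most $R$ blocks has larger $\omega$.

Let $|S|\le R/6$. Among patches containing $S$ with at most $R$ blocks, let $\operatorname{cl}S$ be an inclusion-maximal minimizer of $\omega$. Since $\omega(\operatorname{cl}S)\le|S|$, it has at most $3|S|$ blocks and $4K|S|$ variables, and it is closed.

If $X$ is closed and contains $S$, then $\omega(X\cap\operatorname{cl}S)\ge\omega(\operatorname{cl}S)$. Hence $\omega(X\cup\operatorname{cl}S)\le\omega(X)$, which forces $\operatorname{cl}S\subseteq X$. So $\operatorname{cl}S$ is the smallest closed patch containing $S$.

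*Step 2: averaging lowers degree.* Let $X$ be closed, let $Z\supseteq X$ have at most $R$ blocks, and let $\chi$ be pure on $S$. We claim that

$$E\Big[\chi\prod_{B\in H_Z\setminus H_X}m_B\ \Big|\ Y_{L_X}\Big]=\chi\,\mathbf 1\{S\subseteq L_X\}+F,\tag{4}$$

where $F$ has degree less than $|S|$. For $S=\emptyset$, this means $F=0$.

Expand the product. Its constant term gives the first summand. Any other term selects a nonempty set $H$ of blocks and sets $S_B\subseteq N(B)$ of size at least three. Put

$$\sigma=\sum_{B\in H}|S_B|,\qquad\sigma_{\rm in}=\sum_{B\in H}|S_B\cap L_X|.$$

Let $\sigma_{\rm out}$ count the variables outside $L_X$ that lie in exactly one $S_B$. The sets $S_B$ cover at most $(\sigma-\sigma_{\rm in}+\sigma_{\rm out})/2$ variables outside $L_X$. Their full neighborhoods add at most $\sum_{B\in H}|N(B)|-\sigma$ more. Adding $H$ and its neighborhoods to $X$ therefore increases $\omega$ by at most

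$$\frac{\sigma_{\rm out}-\sigma_{\rm in}}2+\frac{3|H|-\sigma}2\le\frac{\sigma_{\rm out}-\sigma_{\rm in}}2.\tag{5}$$

Since $X$ is closed, $\sigma_{\rm in}<\sigma_{\rm out}$. The term averages to zero unless all variables counted by $\sigma_{\rm out}$ lie in $S$. In that case its average depends on at most $\sigma_{\rm in}+|S\cap L_X|<|S|$ variables. This proves (4).

We also have $F=0$ when $|S|=1$. A surviving term would have $\sigma_{\rm in}=0$ and $\sigma_{\rm out}=1$. The count in (5) would then give $\omega\le1/2$ for the patch formed by $H$ and its neighborhoods alone. But that patch has $\omega=3/2$ if $|H|=1$, and $\omega\ge2/3$ otherwise.

*Step 3: the functional.* Write $m_X=\prod_{B\in H_X}m_B$. If $F$ depends on a set $S$ with $|S|\le R/6$, define $\widetilde E[F]=E[Fm_X]$ for any closed $X$ containing $S$. By (4) with $\chi=1$, every such $X$ gives the same value as $\operatorname{cl}S$. The unique decomposition into pure functions extends this definition linearly. The empty patch is closed, so $\widetilde E[1]=1$.

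A closed patch containing $N(B)$ contains $B$, since adding $B$ would lower $\omega$. This gives (ii). For (iii), let $X$ be the closure of the variables of $G$. For each $\ell\notin L_X$, apply the case $|S|=1$ of (4) to $\chi=Y_\ell-E[Y_\ell]$.

*Step 4: positivity.* Let $\chi$ be pure on $S$, with $|S|\le D^*$, and put $X=\operatorname{cl}S$. Use the positive semidefinite form $(F,F')\mapsto E[FF'm_X]$ to project $\chi$ onto the functions of $Y_{L_X}$ of degree less than $|S|$. Let $\chi^*$ be $\chi$ minus this projection.

Let $\psi$ be pure on $S'$, with $|S'|\le|S|$. Apply (4) to $\psi$ with $Z=\operatorname{cl}(L_X\cup S')$. It shows that $\widetilde E[\chi^*\psi]=0$ unless $|S'|=|S|$ and $S'\subseteq L_X$.

Since $\psi^*-\psi$ has degree less than $|S'|$, the same holds for $\widetilde E[\chi^*\psi^*]$. Exchanging the two roles, this product can be nonzero only if $\operatorname{cl}S=\operatorname{cl}S'$. All these products involve at most $8KD^*\le R/6$ variables.

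By induction on degree, every $F$ of degree at most $D^*$ is a sum of starred functions. Group them by closure as $F=\sum_XF_X$. Then $\widetilde E[F^2]=\sum_XE[F_X^2m_X]\ge0$. □

### 8.6. Proof of Theorem 4

Fix a plan attaining $V_2$ and a small $\eta>0$, and take $\xi$ from Lemma 1.

*Step 1: small terminals.* For a large constant $b$, distribute the trailers of each type as evenly as possible among $\lfloor n/b\rfloor$ blocks, without looking at their destination doors. For large $n$, each block has $p_\theta b\pm2$ trailers of type $\theta$ and at most $K=2bk$ shipments. Give each block its own $\lfloor\gamma_wb\rfloor$ doors in each zone $w$ and its own $\lfloor qb\rfloor$ workers.

*Step 2: pairwise independent labels that are always balanced.* Fix a large prime $g$. Within a block, split each type into batches of $g^2$ trailers, leaving fewer than $g^2$ over. Index a batch by $(i,j)\in\mathbb Z_g^2$. Independently draw $A_j$ and $A'$ uniformly from $\mathbb Z_g$, and $W'_{ij}$ uniformly from $[0,1)$. Set

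$$W_{ij}=\frac{\big((A_j+i(A'+j))\bmod g\big)+W'_{ij}}g.$$

These variables are uniform and pairwise independent. For every $j$ except $j=-A'$, the values $(W_{ij})_i$ visit each interval $[c/g,(c+1)/g)$ exactly once.

Partition $[0,1)$ into intervals of lengths $P(y\mid\theta)$, and use $W_{ij}$ to select the trailer's vector $y$. In every outcome, each $y$ has frequency $P(y\mid\theta)\pm O(1/g)$ in the batch. Treat different batches and leftover trailers independently.

For large $g$ and then large $b$, the block is always $(b,\xi)$-balanced. Its shipment labels are pairwise independent, with marginals $\nu_a$. Within a trailer this follows from the plan, and between trailers from the construction.

Call a block *regular* if its shipments go to distinct doors. For such a block, let $N(B)$ be these doors and $\mu_B$ the law just constructed. The expected number of other blocks is $O(1)$, so w.h.p. they contain $o(n)$ trailers.

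*Step 3: expansion.* Condition on the types and reveal the destinations in $h$ given blocks one at a time. Each repeats an earlier destination with probability at most $C_1h/n$, for a constant $C_1$. When this is at most one, the probability that some $h$ blocks have more than $7h/6$ repeats is at most

$$(en/h)^h\,2^{Kh}(C_1h/n)^{7h/6}=\big(C_2(h/n)^{1/6}\big)^h.$$

For a small constant $c>0$, the sum over $1\le h\le cn$ is $o(1)$. So w.h.p. Lemma 3 applies to the regular blocks, with $R=cn$ and $\nu_\ell=\nu_a$ for $\ell\in L_a$.

*Step 4: a local schedule.* Given door labels $Y$, schedule each block by Lemma 1 if its induced labels are balanced. Otherwise use a fixed feasible schedule for the block, which exists by Step 2 and Lemma 1. Round starts down to $\mathcal T$ to obtain $x(Y)$.

Fix a large constant $\Delta$. If door $\ell$ receives at most $\Delta$ shipments, let $z_\ell(Y)$ be its violation before rounding. For the remaining doors, at most $kn/\Delta$ in number, set $z_\ell(Y)=T$.

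For every $Y$, this is a feasible integer solution, and each variable depends on at most $\Delta K$ labels. The slack of each model inequality is a sum of nonnegative functions of at most $\Delta K$ labels. For (1d), use the unused workers of each block and the workers assigned to no block. The block terms are nonnegative by the rounding fact of Section 3.2, applied to that block alone. Every other slack is itself such a function.

*Step 5: choosing a leaf.* We use the smaller-subtree argument of Ben-Sasson and Wigderson (2001). Start at the root with $G=1$. At each branching, let $J(Y)$ indicate that $(x(Y),z(Y))$ satisfies the branch with fewer leaves, breaking ties arbitrarily. If $\widetilde E[GJ]>0$, follow that branch and replace $G$ by $GJ$. Otherwise follow the other branch and keep $G$.

The first case occurs at most $\log_2e^{\delta n}\le2\delta n$ times. The final $G$ is therefore an indicator depending on at most $2\delta\Delta Kn$ labels, with $\widetilde E[G]>0$. Choose $\delta$ so that $4\delta\Delta Kn\le D^*$, and put

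$$\widetilde E_G[F]=\widetilde E[GF]/\widetilde E[G].$$

A nonnegative function of at most $D^*$ labels is a square, so $\widetilde E$ is monotone on functions of any such set of labels. It follows that $\widetilde E[G\,\mathbf 1\{g_j<0\}]=0$ for every branching constraint $g_j\ge0$ on the path. By Cauchy–Schwarz, we may replace $g_j$ by $\max\{g_j,0\}$ in the products below.

Substitute $(x(Y),z(Y))$ into a product $F^2g_1\cdots g_r$ of degree at most $\delta n$, multiply by $G$, and expand the slacks as in Step 4. Each term has the form $(\sqrt{G\phi}\,F)^2$, with $\phi\ge0$ and with $\sqrt{G\phi}\,F$ of degree at most $D^*$. Its value is nonnegative by Lemma 3(i). The required equations hold identically. Thus $\widetilde E_G$ defines a pseudo-expectation at the leaf.

*Step 6: the objective.* A door with at most $\Delta$ shipments satisfies the local inequality

$$z_\ell\le Y_\ell-d_\ell+T\cdot\#\{i:\ell\in D_i,\ i\text{ misses}\}.$$

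By Lemma 3(ii) and monotonicity, each regular block has at most $\eta b$ misses under $\widetilde E_G$. By Lemma 3(iii), all but $8\delta\Delta K^2n$ labels have their planned means. Therefore

$$\widetilde E_G\Big[\sum_\ell z_\ell\Big]\le V_2|L|+Tn\Big(k\eta+\frac k\Delta+8\delta\Delta K^2+o(1)\Big).$$

Choose $\eta$ small, then $\Delta$ large, and finally $\delta$ small. □

### 8.7. Proof of Theorem 5

(a) Closing each class at $e_a$ gives an independent plan of cost $V_0$, so the four values agree.

Let $\hat e_\ell$ be the maximum of $d_\ell$ and of $r_i+\min_{u,m}\rho_u^{im}$ over the trailers serving $\ell$. In every time-indexed model, (1a) and (1b) imply $z_\ell\ge\hat e_\ell-d_\ell$, even for fractional $x$. It suffices to attain these bounds.

Call a door $\ell\in L_a$ *exceptional* if $\hat e_\ell<e_a$. If such a door exists, then $e_a>d_a$, and a type attaining $e_a$ sends no shipment to any exceptional door of class $a$. By Lemma 2, these doors form an $O(\xi_\lambda)$ fraction of the class. By the same lemma, $O(\xi_\lambda n)$ trailers serve exceptional doors.

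Start those trailers on arrival with a fastest option. Distribute the others, by type, in the proportions of a solution attaining $\Lambda$. The load is at most $\Lambda+O(\xi_\lambda)+o(1)$, which is less than one for large $\lambda$. Doors can then be assigned as in Lemma 1. Every trailer finishes by $\hat e_\ell$ for each door $\ell$ that it serves.

(b) A plan of cost $V_0$ closes every class at $e_a$, which requires $\Lambda\le1$. Hence $V_0<V_1$.

*An optimal plan must randomize.* Take a plan attaining $V_2$ or $V_\infty$, and suppose it has deterministic closing times $c$. Then $c\ne e$, and nondegeneracy gives $\Lambda(c)<1$. Choose a class with $c_a>e_a$ and move a small mass of $\nu_a$ to $e_a$. Draw labels independently, and start the affected trailers on arrival with a fastest option. The load stays below one and the cost falls, a contradiction.

So some $\nu_a$ has two support points $s<s'$. Move mass $\zeta>0$ from $s'$ to $s$, which lowers the cost. Write $f_{a'}(t)$ for the original probability that class $a'$ closes after $t$. Only the tail of class $a$ changes, and only for $s\le t<s'$, where $0<f_a(t)<1$. We show that the new marginals admit a plan under the next weaker independence requirement.

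*A sufficient condition.* Group types with equal arrival and processing times. For a group $\Gamma$, put

$$u_\Gamma(t)=P(\theta\in\Gamma,\ \min_jy_j>t).$$

A new law of $(\theta,y)$ with Property 1 extends to a plan if no $u_\Gamma(t)$ decreases. Indeed, within each group, the old completion times are then stochastically dominated by the new values of $\min_jy_j$. Matching them by quantiles gives Property 2 and leaves the load unchanged.

*From $V_2$ to $V_1$.* In every type, draw all coordinates from one common quantile. At $\zeta=0$, this gives

$$\Pr(\min_jy_j>t\mid\theta)=\min_jf_{a_{\theta j}}(t),$$

which is at least the old probability. Suppose $s\le t<s'$, the type contains $a$ at least three times, and this minimum is positive. Then the gain is strict, because pairwise independence bounds the old probability by $f_a(t)\min_jf_{a_{\theta j}}(t)$.

*From $V_\infty$ to $V_2$.* Start with the product of the new marginals. In each type containing $a$ at least three times, choose three such positions. Add to their joint law the signed measure

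$$\zeta_0(\mathbf 1_{s'}-\mathbf 1_s)^{\otimes3},\qquad\zeta_0=\big(\tfrac12\min\{\nu_a(s),\nu_a(s')\}\big)^3,$$

where $\mathbf 1_s$ is a point mass, and keep the other positions independent. For $\zeta\le\nu_a(s')/2$, the result is a probability law. It is pairwise independent, since summing out any one of the three positions cancels the added term.

At $\zeta=0$ and $s\le t<s'$, the probability of $\min_jy_j>t$ increases by $\zeta_0$ times the product of the other positions' tails. At other times it is unchanged.

*Completing both cases.* Each new probability is continuous in $\zeta$ and is at least the old one at $\zeta=0$. It depends on $\zeta$ only if the type contains $a$ and $s\le t<s'$. Fix such a time $t$ and a group $\Gamma$.

If no type in $\Gamma$ containing $a$ had a positive probability of $\min_jy_j>t$, then $u_\Gamma(t)$ cannot fall. Otherwise, mixing supplies a type in $\Gamma$ that contains $a$ at least three times and has all tails positive at $t$. That type gains strictly at $\zeta=0$, so $u_\Gamma(t)$ does not fall for small $\zeta$.

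There are finitely many pairs $(\Gamma,t)$. Hence $V_1<V_2$ and $V_2<V_\infty$. □

### 8.8. Proof of Corollary 1

For every $\alpha$, each kind of trailer arrives at the cutoff with positive probability. Relative to the cutoff, the vector $e$ and the finite set of vectors $c$ are therefore independent of $\alpha$. Mixing is preserved because arrivals are independent of the other data.

Increasing $\alpha$ makes each arrival no later, so every $\Lambda(c)$ is nonincreasing in $\alpha$. Each arrival time has probability at most $1/\alpha$. Starting all trailers on arrival with a fastest option thus shows that $\Lambda=O(1/\alpha)$.

The profile is unchanged on $0\le\alpha\le1$, so $\alpha^*=\inf\{\alpha:\Lambda<1\}$ lies in $[1,\infty)$. For $\alpha>\alpha^*$ we have $\Lambda<1$. For $\alpha<\alpha^*$ we have $\Lambda\ge1$, with strict inequality if the profile is nondegenerate.

Finally, a monotone function takes only countably many values more than once. Scaling all densities by $s$ divides every $\Lambda(c)$ by $s$. For $s$ outside a countable set, each of the finitely many equations $\Lambda(c)=s$ therefore has at most one solution $\alpha$. □
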